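\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\COUNT}{\mathrm{COUNT}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\Pred}{\mathtt{Pred}}
\newcommand{\FSM}{\mathtt{FSM}}
\newcommand{\PDM}{\mathtt{PDM}}
\newcommand{\msg}[1]{\mathsf{#1}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\pay}{\mathit{pay}}
\newcommand{\gate}{\mathit{gate}}
\newcommand{\reach}{\xrightarrow{*}}

\title{The Computational Power of Parameterized Asynchronous Shared-Memory Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine which predicates can be stably computed, in the sense of
population protocols, by arbitrarily many anonymous contributors and an
optional leader that share a finite-valued read/write register and have no
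locks.

Let the leader be at most a pushdown machine. With finite-state contributors,
the computable predicates are the Boolean combinations of thresholds, and
correctness is decidable. With one-counter or pushdown contributors they are
exactly the $\Delta^0_2$ predicates, and no leader is needed. Correctness is
then $\Pi^0_3$-complete and almost-sure reachability is undecidable, whereas
linear-time model checking with one-counter contributors is known to be
NP-complete.

We then consider leaderless networks whose local memory is bounded, in all
runs, by some function of the population size $n$. With one register they
compute only Boolean combinations of thresholds, however fast this function
grows. With three registers of constant size and logarithmic local space they
compute exactly the predicates in $\NSPACE(n\log n)$.
\end{abstract}

\section{Introduction}

A \emph{non-atomic network} \cite{Hague11,EGM16} has a leader and an unknown
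number of identical, anonymous contributors. The processes run asynchronously
and share a register with finitely many values. They can read it and write it,
but cannot do both in one step. Durand-Gasselin, Esparza, Ganty and Majumdar
\cite{DEGM15} proved that linear-time properties of the leader are decidable
even when all processes are pushdown machines. Their Reduction Theorem shows
that, for this purpose, pushdown contributors can be replaced by finite-state
ones.

They attribute this to noise. A contributor may answer a message long after it
was sent, and imperfect communication tends to lower both the power of a model
and the cost of verifying it. They contrast their work with that on population
protocols, whose power under fair scheduling is known exactly \cite{AAER07},
and they leave aside the corresponding question: \emph{what can non-atomic
networks compute?}

We answer this question for stable computation, the notion used for population
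protocols. Every contributor receives an input symbol, and the network must
always remain able to settle for good on the right answer. Write $\COUNT$ for
the Boolean combinations of thresholds ``at least $k$ contributors have input
$\sigma$'', and $n$ for the number of contributors. Call a network
\emph{bounded} if each input has finitely many reachable configurations. Our
results are the following exact characterizations.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}l@{\quad}l}
\hline
Contributors & Leader & Registers & Predicates & \\ \hline
finite-state & none or pushdown & 1 & $\COUNT$ & Thm.~\ref{th:fsm}\\
one-counter, pushdown & none or pushdown & 1 & $\Delta^0_2$ & Thm.~\ref{th:universal}\\
any bounded & none & 1 & $\COUNT$ & Thm.~\ref{th:count}\\
logarithmic space & none & $\geq 3$ & $\NSPACE(n\log n)$ & Thm.~\ref{th:three}\\ \hline
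\end{tabular}
\end{center}

The first two rows cover all the machine classes of \cite{DEGM15}. Under
fairness, noise does not limit the model. One counter per contributor suffices
for every predicate that is computable in the limit. As a consequence,
verification under fairness is undecidable for one-counter contributors,
although the model checking problem of \cite{DEGM15} is NP-complete for them.

The third row follows from our \emph{Collapse Theorem}. Without a leader, local
memory helps only if it is unbounded already for a fixed population. No bound
in terms of $n$, not even an uncomputable one, allows a network with one
register to decide whether $n$ is even. The fourth row shows that the obstacle
is neither anonymity nor the lack of atomicity. With two more registers,
holding two and three values, logarithmic space gives as much power as it does
for agents that interact atomically.

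The proof of the Collapse Theorem starts from a distinction that underlies the
realizable cycles of \cite{DEGM15}. Some values can be written infinitely often
by a fixed population, while others are written only finitely often in each
run. We show that in a bounded network local memory can keep growing only
through reads of values of the second kind. We then construct a schedule that
exhausts these values and overwrites them before anybody reads them. Our
three-register protocol keeps such values in registers of their own, and lets a
contributor spend one only after a reserve has been verified. Two cases remain
open: bounded leaderless networks with two registers, and bounded one-register
networks with a finite-state leader.

\medskip\noindent
\emph{Related Work.}
Safety of non-atomic networks is decidable for very general processes
\cite{LMW15}. For pushdown processes, Fortin \emph{et al.}~\cite{FMW17} show
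that liveness is PSPACE-complete, and also decide properties of maximal runs.
Bouyer \emph{et al.}~\cite{BMRSS16} decide almost-sure reachability for
finite-state processes. Finite-state register networks are closely related to
reconfigurable broadcast networks \cite{BW21}, which compute $\COUNT$
\cite{BGW22}, as do immediate observation protocols \cite{AAER07}. So in the
first row of the table only the pushdown leader is new. We know of no earlier
characterization for register networks with infinite-state processes.

Population protocols with growing memory are well understood
\cite{CMNPS11,CFG24}. The work closest to ours is that of Amir \emph{et
al.}~\cite{AADES20}, where agents exchange messages of constant size in atomic
pairwise interactions. With $o(n)$ states these agents compute the semilinear
predicates, and with $O(\log n)$ bits they compute $\NSPACE(n\log n)$.
Theorem~\ref{th:three} obtains the latter class from reads and writes alone,
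and Theorem~\ref{th:count} shows that this is impossible with one register. The
class $\Delta^0_2$ also describes chemical reaction networks that converge with
probability~1 \cite{CDS16}.

We use several known devices. Restarting a computation whenever a candidate
loses an election goes back to \cite{AADFP06}, and is combined with counting in
\cite{AADES20}. Eliminating candidates through a register so that one always
survives is the idea of sifting \cite{AA11}. Hiding a write behind another one
is the basis of covering arguments \cite{BL93}.

\section{Formal Model: Computing with Non-Atomic Networks}
\label{sec:model}

\subsection{Networks, inputs and outputs}

Let $\G$ be a finite set of \emph{values} and $\Sigma$ a finite \emph{input
alphabet}. A \emph{process} is a labelled transition system, not necessarily
finite, whose actions are reads $r(g)$ and writes $w(g)$ for $g\in\G$, and an
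internal action $\tau$. Some of its states carry an \emph{opinion}, $0$ or $1$.
A \emph{network} consists of a contributor process, with an initial state
$q_\sigma$ for each $\sigma\in\Sigma$, and possibly a leader process. We assume
that the state of a contributor records the symbol it started with, which we
call its \emph{type}.

A \emph{configuration} $c$ consists of the state of the leader, if there is
one, the content of the register, which lies in $\G\cup\{\#\}$, and a finite
multiset of contributor states. We write $c+p$ for $c$ with the multiset $p$ of
contributors added. In a step, one process takes a transition. The action
$w(g)$ sets the register to $g$, and $r(g)$ requires it to contain $g$. In
particular, $\#$ cannot be read. An \emph{input} is a nonzero vector
$x\in\Nat^\Sigma$, and $n=\sum_\sigma x_\sigma$ is its size. We identify $x$
with the configuration in which the leader is in its initial state, the
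register contains $\#$, and $x_\sigma$ contributors are in $q_\sigma$. The unit
vectors are denoted by $e_\sigma$. A configuration is \emph{reachable} if it is
reachable from some input.

\begin{definition}
A configuration has \emph{output} $b$ if some process has opinion $b$ and none
has opinion $1-b$. It is \emph{$b$-stable} if all configurations reachable from
it have output $b$. An input $x$ \emph{converges to $b$} if every configuration
reachable from $x$ can reach a $b$-stable one. A network \emph{computes} the
predicate $\varphi$ if every input $x$ converges to $\varphi(x)$. It is
\emph{bounded} if only finitely many configurations are reachable from each
input.
\end{definition}

In a bounded network, $x$ converges to $b$ iff every run that is fair in the
sense of \cite{AAER07} stabilizes to $b$. One may also require all processes to
hold the opinion $b$. This changes none of our characterizations, since in our
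constructions the process holding the opinion can announce it to the others.

We write $\FSM$ and $\PDM$ for finite-state and pushdown machines, whose
opinions depend only on the control state. The bottom stack symbol is never
popped, and a \emph{one-counter machine} has one other stack
symbol.\footnote{Unlike \cite{DEGM15}, we allow internal actions and rules that
leave the stack unchanged. In our constructions the former can be replaced by
reads that accept any value, after an initial write, and the latter by a push
followed by a pop.} The class $\Pred(\mathtt{D},\mathtt{C})$ contains the
predicates computed with a leader from $\mathtt{D}$ and contributors from
$\mathtt{C}$. A predicate $\varphi$ is in $\COUNT$ if there is $K\geq1$ such
that $\varphi(x)=\varphi(\min(x,K))$ for all $x$, the minimum being taken
componentwise. The \emph{correctness problem} asks whether a given network
computes a given predicate of $\COUNT$.

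\begin{lemma}[Copycat Lemma \cite{EGM16,DEGM15}]
\label{lem:copycat}
Let $c\reach c'$. Then $c+p\reach c'+p$ for every $p$. If some contributor
moves from $q$ to $q'$ in the run, then also $c+q\reach c'+q'$.
\end{lemma}
\begin{proof}
In the first case the new contributors stay idle. In the second, the new
contributor repeats each step of the old one immediately after it.\qed
\end{proof}

\subsection{Messages}

Our constructions use the register to send messages from a finite set $M$. Let
$\G=M\cup\{\Box\}$, and give each process a \emph{listening bit}, initially
off. At any time a process may write $\Box$, or read $\Box$ and turn its bit
on. To \emph{send} $m$, it writes $m$ and turns the bit off. To \emph{receive}
$m$, it reads $m$ with the bit on, and turns the bit off.

\begin{lemma}
\label{lem:messages}
\begin{enumerate}
\item[(a)] A sent message can be received only before the next write, at most
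once by each process, and never by its sender. So the sender receives nothing
while its message is in the register.
\item[(b)] If a process is ready to send $m$, and the members of a set $Y$ of
other processes are ready to receive it, then a run of $O(n)$ steps
\emph{delivers} $m$ to $Y$. That is, $m$ is sent, exactly the members of $Y$
receive it, nothing else is sent or received, and the register finally contains
$\Box$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) No bit can be turned on while the register contains a message. (b) The
sender writes $\Box$, the members of $Y$ read it, the sender sends $m$, they
receive it, and the sender writes $\Box$ again.\qed
\end{proof}

A process may consist of several components, whose steps are interleaved
nondeterministically. Our first example adapts a protocol of \cite{AAER07}.

\begin{proposition}
\label{prop:tower}
Every predicate of $\COUNT$ is computed by a leaderless finite-state network.
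\end{proposition}
\begin{proof}
Let $K$ be the constant of $\varphi$. A contributor of type $\sigma$ has a
level $\ell\in\{1,\dots,K\}$, initially $1$, and may always send
$(\sigma,\ell)$. If it receives its own type and level, and $\ell<K$, it
increments $\ell$. It records in a vector $y$ the highest level of each type
that it has held or received. Its opinion is $\varphi(y)$.

When a contributor leaves a level, the sender is still on it, by
Lemma~\ref{lem:messages}(a). So the occupied levels of each type form an
initial segment, and $y\leq\min(x,K)$. As long as the highest level of type
$\sigma$ is below $\min(x_\sigma,K)$, two contributors of this type share a
level, and a delivery raises one of them. Afterwards we deliver the highest
levels to everybody. From then on all contributors have $y=\min(x,K)$.\qed
\end{proof}

\section{$\Pred(\PDM,\FSM)$ is $\COUNT$}
\label{sec:fsm}

Let $Q$ be finite. A subset of $\Nat^Q$ is a \emph{counting set} if it is a
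finite union of sets of the form $\{m+p\mid \mathrm{supp}(p)\subseteq S\}$,
where $m\in\Nat^Q$ and $S\subseteq Q$. Counting sets are effectively closed
under Boolean operations, and $\varphi\in\COUNT$ iff $\varphi^{-1}(1)$ is a
counting set.

Fix a pushdown leader and a finite-state contributor. A \emph{frame} is a
configuration with at most one symbol on the stack, and $\tp(c)$ is the frame
obtained from $c$ by keeping only the topmost symbol. Frames run like other
configurations, and the leader blocks if its stack becomes empty. A set of
frames is \emph{counting} if, for each control state, stack and register
content, the corresponding multisets form a counting set. Let $\pre(T)$ be the
set of frames that can reach some $c$ with $\tp(c)\in T$. The following lemma
is proved in the Appendix.

\begin{lemma}
\label{lem:pre}
If $T$ is counting, then $\pre(T)$ is counting and can be computed.
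\end{lemma}

\begin{theorem}
\label{th:fsm}
Given a pushdown leader, a finite-state contributor and $b\in\{0,1\}$, the
inputs that converge to $b$ form a computable counting set. Hence
$\Pred(\PDM,\FSM)=\COUNT$, and the correctness problem for these networks is
decidable.
\end{theorem}
\begin{proof}
Call a frame \emph{sealed} if it cannot empty its stack. If $\tp(c)$ is sealed,
the runs from $c$ are those from $\tp(c)$ with the rest of the stack appended.
Every reachable configuration can reach one whose top is sealed, namely any
successor of minimal stack height.

Let $\mathit{Good}$ be the set of sealed $b$-stable frames, and let
$\mathit{Bad}$ be the set of sealed frames outside $\pre(\mathit{Good})$. The
frames with empty stack, and the frames that do not have output $b$, form
counting sets. By Lemma~\ref{lem:pre}, the sealed frames, $\mathit{Good}$,
$\mathit{Bad}$ and $\pre(\mathit{Bad})$ are therefore computable counting sets.

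By the first paragraph, a reachable configuration can reach a $b$-stable one
iff it can reach one whose top is in $\mathit{Good}$. If it cannot, then it
has a successor whose top is in $\mathit{Bad}$. Conversely, a configuration
whose top is in $\mathit{Bad}$ reaches no $b$-stable one. So $x$ converges to
$b$ iff $x\notin\pre(\mathit{Bad})$. Proposition~\ref{prop:tower} gives
$\COUNT\subseteq\Pred(\PDM,\FSM)$.\qed
\end{proof}

\section{$\Pred(\PDM,\PDM)$ is $\Delta^0_2$}
\label{sec:universal}

By the Limit Lemma \cite{Soare87}, a predicate $\varphi$ is in $\Delta^0_2$
iff there is a total computable $\{0,1\}$-valued function $f$ such that, for
each $x$, we have $f(x,s)=\varphi(x)$ for all but finitely many $s$. The
\emph{random scheduler} chooses each step uniformly among the pairs formed by a
process and one of its enabled transitions.

\begin{theorem}
\label{th:universal}
Every predicate in $\Pred(\PDM,\PDM)$ is in $\Delta^0_2$. Conversely, every
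$\varphi\in\Delta^0_2$ is computed by a leaderless network of one-counter
machines. Under the random scheduler, this network reaches a
$\varphi(x)$-stable configuration from every input $x$ with probability~1.
\end{theorem}

We first show how a distinguished process can count the others. Then we show
how two contributors can take over its role, although they never learn that
they have done so.

\subsection{Taking a census}

Each contributor is \emph{idle} (initially), \emph{armed} or \emph{due}.
Receiving $\msg{arm}$ makes any contributor armed. Receiving $\msg{call}$ makes
an armed contributor due. A due contributor may send a \emph{report} containing
its type, and thereby becomes idle. To \emph{take a census}, a process sends
$\msg{arm}$ once, and then alternately sends $\msg{call}$ and receives a
report. It may end the census at any point.

\begin{lemma}[Census Lemma]
\label{lem:census}
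Suppose that no other process sends $\msg{arm}$ during a census. Then the
reports received were sent during the census, by distinct contributors other
than the process taking it. Any set of other contributors can be scheduled to
be the set of those reporting.
\end{lemma}
\begin{proof}
The message $\msg{arm}$ overwrites earlier reports. Once a contributor has
reported, $\msg{arm}$ is no longer in the register, so the contributor stays
idle until the census ends. For the last claim, deliver $\msg{arm}$ to
everybody. Then, for each chosen contributor in turn, deliver $\msg{call}$ to
it and deliver its report.\qed
\end{proof}

A census is \emph{complete} if a report of every other contributor is received.

\subsection{The Restart Lemma}

Each contributor has a \emph{role}, which is \emph{head} (initially),
\emph{tail} or \emph{plain}, and an \emph{alarm flag}, initially clear. Each
head also runs a program. The initial location \emph{start} of this program has
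no incoming transitions other than those of (E3).
\begin{description}
\item[(E1)] A head may always send $\msg{head}$. A head that receives it
becomes a tail.
\item[(E2)] A tail may always send $\msg{tail}$. A tail that receives it
becomes plain.
\item[(E3)] A contributor sets its flag when it changes role. While the flag is
set, it may send $\msg{alarm}$. A head may receive $\msg{alarm}$ at any
location, and then jumps to \emph{start}.
\item[(E4)] A head at \emph{start} may send $\msg{ack}$ and stay there.
Receiving $\msg{ack}$ clears the flag.
\end{description}
A reachable configuration is \emph{settled} if it has exactly one head, exactly
one tail, and no flag set.

\begin{lemma}[Restart Lemma]
\label{lem:restart}
Let $n\geq2$.
\begin{enumerate}
\item[(a)] Every reachable configuration can reach a settled one in $O(n)$
steps.
\item[(b)] After a settled configuration, no role changes and no $\msg{alarm}$
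is received.
\item[(c)] In a run from an input to a settled configuration, let $t$ be the
last step in which a role changes or $\msg{alarm}$ is received. Immediately
after $t$ there are one head and one tail, the head is at start, and some flag
is set.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:messages}(a), a sender keeps its role and its flag while its
message is in the register.

(a) It follows that there is always a head, and that there is a tail as soon as
some role has changed. Deliver $\msg{head}$ from one head to all other heads,
and then $\msg{tail}$ from one tail to all other tails. If some flag is set,
deliver $\msg{alarm}$ to the head, and $\msg{ack}$ to everybody else.

(b) A message $\msg{head}$ in the register comes from the only head, which
cannot receive it. The same holds for $\msg{tail}$. The register cannot contain
$\msg{alarm}$, because no flag is set.

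(c) The roles are final after $t$. The contributor that changed role in step
$t$, or sent the $\msg{alarm}$ received in it, has its flag set. It later
receives $\msg{ack}$. The register contains a different message at step $t$, so
this $\msg{ack}$ is sent after $t$, by the only head, from \emph{start}. As no
$\msg{alarm}$ is received after $t$, the head has been at \emph{start}
since~$t$.\qed
\end{proof}

We call $t$ the \emph{last restart}. By (b), it remains the same in all
extensions of the run. Every message of the program that is received after $t$
was also sent after $t$.

\subsection{Two counters in two contributors}

\begin{proof}[of Theorem~\ref{th:universal}]
If a network computes $\varphi$, then $\varphi(x)=b$ iff some $b$-stable
configuration is reachable from $x$. For pushdown machines stability is a
$\Pi^0_1$ property. So $\varphi^{-1}(0)$ and $\varphi^{-1}(1)$ are both in
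$\Sigma^0_2$.

Conversely, let $f$ approximate $\varphi$ as in the Limit Lemma. Only heads
have opinions. A head of type $\sigma$ has the initial opinion
$\varphi(e_\sigma)$, and is to run the following program.
\begin{quote}
$y:=e_\sigma$; $s:=0$;\\
\textbf{repeat forever}\\
\hspace*{1.5em}take a census, and let $z\in\Nat^\Sigma$ count the reported
types;\\
\hspace*{1.5em}$y:=\max(y,z+e_\sigma)$; \ $s:=s+1$; \ opinion${}:=f(y,s)$.
\end{quote}
This is a machine with finitely many counters. By Minsky's construction
\cite{Minsky67}, two counters suffice. The construction replaces each counter
instruction by a terminating routine and leaves the other instructions
unchanged.

The head uses its own counter and that of the tail, which it operates by an
alternating bit protocol. A tail keeps a bit $\beta$. On receiving a command
$(\mathit{op},\beta')$ with $\beta'\neq\beta$, it sets $\beta:=\beta'$ and
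applies $\mathit{op}\in\{\msg{inc},\msg{dec}\}$ to its counter, where
$\msg{dec}$ has no effect at zero. A tail may always send its \emph{status},
which consists of $\beta$ and of whether its counter is zero. After leaving
\emph{start}, a head waits for a status and notes it. To apply $\mathit{op}$,
it sends $(\mathit{op},1-\beta)$ repeatedly, for the noted $\beta$, until it
receives a status with bit $1-\beta$, which it notes. It uses these operations
to empty both counters and then to run the two-counter program.

If $n=1$, nothing is ever received, and the initial opinion is stable and
correct. Let $n\geq2$. Extend any finite run to a settled configuration, and
consider what happens after the last restart. The tail changes its bit and
counter only on receiving a command. So, by Lemma~\ref{lem:messages}(a), a
status is accurate when the head notes it, and stays accurate until the head
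sends the next command. That command is applied exactly once before the head
proceeds. Hence the two-counter program is executed faithfully from its
beginning. Its current instruction can always be completed in $O(n)$ steps.

By the Census Lemma, $y\leq x$ holds throughout, and we can schedule a complete
census, after which $y=x$ forever. We continue until $s$ exceeds the last index
at which $f(x,s)\neq\varphi(x)$ and the opinion has been updated. The
configuration is then $\varphi(x)$-stable.

Under the random scheduler every enabled step has probability at least some
$\varepsilon>0$, which depends on $n$ but not on the counters. By the bounds
$O(n)$ above, almost surely the run settles and the head completes infinitely
many instructions. It then takes infinitely many censuses. A census that begins
after settling is complete provided that $O(n)$ prescribed deliveries occur,
each as soon as the head is ready for it: $\msg{arm}$ to everybody, and then,
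$n-1$ times, $\msg{call}$ to one armed contributor followed by its report.
Between these deliveries no other contributor is due and no $\msg{call}$ is in
the register, so the length of the intermediate computations is irrelevant.
Each such census is thus complete with probability at least
$\varepsilon^{O(n^2)}$, whatever the history. Almost surely one of them is
complete.\qed
\end{proof}

\subsection{Verification under fairness}

The \emph{almost-sure reachability problem} \cite{BMRSS16} concerns a network
with one input symbol and a given control state. It asks whether, for all
sufficiently large $n$, some process visits this state with probability~1 under
the random scheduler.

\begin{theorem}
\label{th:verification}
For networks of pushdown machines, the correctness problem is
$\Pi^0_3$-complete and the almost-sure reachability problem is undecidable.
Both lower bounds hold for leaderless networks of one-counter machines.
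\end{theorem}
\begin{proof}
Correctness says that for all inputs and all runs there is an extension, all of
whose extensions have the right output. This is a $\Pi^0_3$ statement. Every
$\Pi^0_3$ set can be written as
$\{i\mid \forall m\colon R(i,m,s)\text{ for all but finitely many }s\}$ with
$R$ decidable \cite{Soare87}. Given $i$, apply the construction above with one
input symbol, initial opinion $1$, $f(1,s)=1$, and $f(m+2,s)=1$ iff
$R(i,m,s)$. If $i$ is in the set, the network computes the constant $1$.
Otherwise $f(n,s)=0$ for some $n\geq 2$ and infinitely many $s$. Then every
configuration reachable from this input can reach output $0$, and so none is
$1$-stable.

For almost-sure reachability, let the head run an arbitrary deterministic
two-counter machine, and take its halting location as the target. If the
machine halts, the target is reached almost surely for all $n\geq2$. Suppose
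that it does not. With positive probability the run settles before any head
leaves \emph{start}, and then the target is never reached.\qed
\end{proof}

\section{Bounded Leaderless Networks Compute Only $\COUNT$}
\label{sec:collapse}

In this section we fix a bounded leaderless network with one register. Its
contributor is an arbitrary transition system, which need not be computable.
For a set $F$ of states, a configuration is \emph{trapped in $F$} if all
configurations reachable from it contain only states of $F$.

\begin{theorem}[Collapse Theorem]
\label{th:collapse}
For every bounded leaderless network with one register there is a finite set
$F$ of states such that every input can reach a configuration trapped in $F$.
\end{theorem}

Since $F$ does not depend on the input, such a network can neither give its
contributors distinct names nor make one of them hold an estimate of $n$ that
tends to infinity.

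\subsection{Renewable and scarce values}

A value is \emph{renewable} if some infinite run from some input writes it
infinitely often, and \emph{scarce} otherwise. Let $R$ be the set of renewable
values. For $W\subseteq\G$, a \emph{$W$-path} is a path of the contributor that
reads only values of $W$. Its writes are unrestricted. A \emph{$W$-round} is a
finite run that writes every value of $W$.

\begin{lemma}[Shadow Lemma]
\label{lem:shadow}
Let $W\neq\emptyset$, let $c\reach c'$ be a sequence of $\ell$ $W$-rounds, and
suppose that a $W$-path of length at most $\ell$ leads from $q$ to $q'$. Then
$c+q\reach c'+q'$, again by a sequence of $\ell$ $W$-rounds. Likewise, an added
contributor can follow any infinite $W$-path during an infinite sequence of
$W$-rounds.
\end{lemma}
\begin{proof}
Insert the $i$th transition of the path into the $i$th round. A read $r(g)$
goes immediately after a write of $g$, a write goes immediately before any
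write, and $\tau$ goes anywhere. The other contributors read the same values as
before.\qed
\end{proof}

\begin{lemma}[Finiteness Lemma]
\label{lem:finite}
Let $q$ occur in a reachable configuration. Only finitely many states are
reachable from $q$ by $R$-paths, and no $R$-path from one of these states to
itself writes a scarce value.
\end{lemma}
\begin{proof}
Choose a finite run from an input that takes a contributor to $q$. For each
$g\in R$, choose an infinite run from an input that writes $g$ infinitely
often. We execute these runs on disjoint sets of contributors, starting from
the sum of their inputs. We execute the finite run first. Then we interleave
the infinite runs in round-robin order, letting each perform at least one write
in its turn and interrupting it only immediately before a write. No run reads
before its own first write, and every run resumes with a write. So the result
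is a run, and it ends with an infinite sequence of $R$-rounds.

By the Shadow Lemma, the contributor waiting in $q$ can follow any finite or
infinite $R$-path during these rounds. (If $R=\emptyset$, it can do so alone.)
All this happens from a single input, so boundedness gives the first claim.
Following a cycle forever writes its values infinitely often, which gives the
second.\qed
\end{proof}

It would therefore suffice to prevent scarce values from being read. The
difficulty is that a trapped configuration must account for \emph{all} its
continuations. A contributor kept back to overwrite scarce values may later
write one itself, and the last value written stays in the register.

\subsection{The Collapse Theorem}

For $a\in(\Nat\cup\{\omega\})^\Sigma$ and $K\in\Nat$, the \emph{box} $B(a,K)$
consists of the inputs $x$ with $x_\sigma=a_\sigma$ if $a_\sigma\neq\omega$,
and $x_\sigma\geq K$ if $a_\sigma=\omega$. Compactness of
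$(\Nat\cup\{\omega\})^\Sigma$ gives the following fact.
\begin{equation}
\text{For any choice of numbers $K_a$, finitely many boxes $B(a,K_a)$ cover all
inputs.}\tag{$\dagger$}
\end{equation}

\begin{proof}[of Theorem~\ref{th:collapse}]
Fix $a$, and let $S=\{\sigma\mid a_\sigma=\omega\}$. By $(\dagger)$ it suffices
to find $K$ and a finite $F$ such that every input of $B(a,K)$ can reach a
configuration trapped in $F$. If $S=\emptyset$, this follows from boundedness.
So let $S\neq\emptyset$.

Let $X$ be the set of configurations reachable from $B(a,1)$. A \emph{copy} for
$c$ is a state that occurs in $c$ and has its type in $S$. Write $c\leadsto c'$
if $c+p\reach c'$ for some multiset $p$ of copies for $c$. By the Copycat
Lemma, copies added at the end of a run can be added at its beginning instead.
So $X$ is closed under $\leadsto$, and $\leadsto$ is transitive. The composed
run contains the writes of both runs, in order. A \emph{bottom component} is a
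strongly connected component that no edge leaves. By boundedness, every
configuration of $X$ can reach a bottom component of the configuration graph.

\smallskip\noindent
\emph{Case 1: some bottom component in $X$ contains no write.}
Let $c$ lie in it, and let $F$ be the set of states occurring in it. By
internal steps and by reading the current value, a contributor of $c$ reaches
only states of $F$ that have no write transition. The same holds for its
copies. So $c+p$ is trapped in $F$ for every multiset $p$ of copies. Every type
of $S$ occurs in $c$, and hence every input of some box $B(a,K)$ reaches one of
these configurations.

\smallskip
From now on every bottom component in $X$ contains a write. Let $V(c)$ be the
set of values written in runs that witness $c\leadsto c'$ for some $c'$. This
set can only shrink along $\leadsto$. Choose $c_0\in X$ for which $V=V(c_0)$ is
minimal, and put $W=V\cap R$. Then
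\begin{equation}
V(c)=V\quad\text{whenever }c_0\leadsto c.\label{eq:V}
\end{equation}
The values written in a bottom component reachable from such a $c$ are
renewable, and so lie in $W$. In particular, $W\neq\emptyset$.

For each $\sigma\in S$, choose a state $v_\sigma$ of type $\sigma$ in $c_0$. By
the Finiteness Lemma, the $W$-paths from $v_\sigma$ span a finite graph. Let
$Z_\sigma$ be a bottom component of this graph. Choose $u_\sigma\in Z_\sigma$,
with an outgoing write if $Z_\sigma$ contains one. All $W$-paths from
$u_\sigma$ stay in $Z_\sigma$. Their transitions lie on cycles, so they write
no scarce value.

By \eqref{eq:V} and transitivity, there are runs $c_0+p\reach c_1$, with $p$ a
multiset of copies, that consist of as many $W$-rounds as we wish. Fix one that
is long enough to shadow a $W$-path from $v_\sigma$ to $u_\sigma$ for each
$\sigma\in S$. Applying the Shadow Lemma repeatedly, we obtain
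\[
c_0\leadsto c(k):=c_1+\textstyle\sum_{\sigma\in S}k_\sigma u_\sigma
\qquad\text{for every }k\in\Nat^S .
\]
Here $c_1$ does not depend on $k$. If $c_1$ is reachable from the input $x$,
then $c(k)$ is reachable from $x+k$. It remains to trap $c(k)$ in a finite set
that is independent of $k$, whenever all $k_\sigma$ are large.

\smallskip\noindent
\emph{Case 2: no $Z_\sigma$ contains a write.}
Let $c_1\reach c_2$, with $c_2$ in a bottom component. This component contains
a write, so in each of its configurations the register holds a value written in
the component. Such a value lies in $W$. Consider a run from
$c_2+\sum_\sigma k_\sigma u_\sigma$. By induction on its length, the added
contributors follow $W$-paths and therefore never write, while the others stay
in the bottom component. So this configuration is trapped in the set of states
that occur in the component or in some $Z_\sigma$.

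\smallskip\noindent
\emph{Case 3: some $u_\sigma$ has an outgoing write $w(h)$.}
The value $h$ is renewable, and it lies in $V$ because $c_0\leadsto c(k)$. So
$h\in W$. We call the added contributors that are still waiting in $u_\sigma$
\emph{erasers}.

Let $F$ be the set of states reachable by $W$-paths from the states of $c_1$
and from the $u_{\sigma'}$ with $\sigma'\in S$. The \emph{rank} of $q\in F$ is
the largest number of scarce writes on a $W$-path from $q$. By the Finiteness
Lemma, $F$ and all ranks are finite. Along a $W$-path the rank never increases,
and it decreases at each scarce write. The rank of a configuration is the sum
of the ranks of its contributors. Each $u_{\sigma'}$ has rank $0$, so the rank
$N$ of $c(k)$ is independent of $k$.

Let $U$ be the set of configurations over $F$ from which some run reads only
values of $W$ and ends with a scarce write. This set is closed under adding
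contributors. By Dickson's Lemma there is therefore a number $L$, independent
of $k$, such that every configuration of $U$ has such a run in which at most
$L$ contributors move.

Let $k_\sigma\geq 1+(L+1)N$. Starting from $c(k)$, let one eraser write $h$.
Then, as long as the current configuration is in $U$, execute a run as above
that moves at most $L$ contributors, and let one more eraser write $h$. All
contributors follow $W$-paths. Each iteration decreases the rank and uses up at
most $L+1$ erasers. So there are at most $N$ iterations, and we never run out
of erasers. We arrive at a configuration $c_2\notin U$ over $F$, with $h$ in
the register and $c_0\leadsto c_2$.

In every run from $c_2$ the register holds only values of $W$. Indeed, suppose
that this is so up to some write. The value written lies in $V$, and it is not
scarce because $c_2\notin U$. So it lies in $W$. Hence all contributors follow
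$W$-paths forever, and $c_2$ is trapped in $F$.\qed
\end{proof}

\begin{theorem}
\label{th:count}
Bounded leaderless networks with one register compute exactly the predicates of
$\COUNT$.
\end{theorem}
\begin{proof}
One inclusion is Proposition~\ref{prop:tower}. For the other, let the network
compute $\varphi$, and take $F$ from the Collapse Theorem. By $(\dagger)$ it
suffices to show that, for each $a$, the predicate is constant on some box
$B(a,K)$. This is trivial if $S=\{\sigma\mid a_\sigma=\omega\}$ is empty.
Otherwise, for $i\geq1$, let $x_i$ be $a$ with $\omega$ replaced by $i$. From
$x_i$ we can reach a configuration trapped in $F$, and from there a
$\varphi(x_i)$-stable configuration $c_i$ over $F$.

As $F$ is finite, there is an infinite subsequence of the $c_i$ with the same
register content and the same output $b$, in which the multiplicity of each
state is constant or strictly increasing. For each $\sigma\in S$, some state
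$u_\sigma$ of type $\sigma$ has increasing multiplicity. Let $c_K$ be the
second member of the subsequence. It contains every $u_\sigma$, so by the
Copycat Lemma $c=c_K+\sum_\sigma k_\sigma u_\sigma$ is reachable from $x_K+k$,
for every $k\in\Nat^S$. Some later member of the subsequence has the form
$c+p$, and is $b$-stable. Hence no opinion $1-b$ can appear in a run from $c$,
and so $\varphi(x_K+k)=b$.\qed
\end{proof}

Boundedness cannot be dropped, by Theorem~\ref{th:universal}. Nor can we allow
an arbitrary leader. A leader that takes censuses forever, keeps their
componentwise maximum $y$, and holds the opinion $\varphi(y)$ yields a bounded
network for any $\varphi$. The next section shows that the number of registers
matters as well.

\section{Three Registers and Logarithmic Space Give $\NSPACE(n\log n)$}
\label{sec:three}

We now allow several registers, each with finitely many values and initial
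content $\#$. Every read and write accesses one of them.
Lemma~\ref{lem:copycat} remains valid. A network is \emph{logspace} if its
states are bit strings, its transitions and opinions are decidable in linear
space, and all states reachable from inputs of size $n$ have length
$O(\log n)$. Logspace networks are bounded. For complexity classes, inputs are
written in unary.

\begin{theorem}
\label{th:three}
For every fixed number of registers that is at least three, leaderless logspace
networks compute exactly the predicates in $\NSPACE(n\log n)$.
\end{theorem}

The main task is to count the contributors while keeping all variables
polynomially bounded, even while several heads disturb each other. We let
variables grow only through \emph{payments}, whose total number is polynomial
in every run. Contributors that pay simultaneously look like a single payer, so
the head must also keep them from wasting their payments.

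\subsection{Counting with bounded memory}

The first register carries messages. We keep the census and the rules
(E1)--(E4), and call all contributors other than heads \emph{followers}. The
other registers are $\pay\in\{0,1\}$ and
$\gate\in\{\msg{new},\msg{open},\msg{closed}\}$. A follower has three further
components.
\begin{description}
\item[(F1)] When its alarm flag goes from set to clear, it obtains a permission
to write $\gate:=\msg{new}$ once. It holds at most one permission at a time.
\item[(F2)] It has a \emph{wallet}, initially \emph{empty}. The wallet goes
from \emph{empty} to \emph{full} on reading $\msg{new}$ or $\msg{open}$ from
$\gate$, from \emph{full} to \emph{ripe} on reading $\msg{closed}$, from
\emph{ripe} to \emph{picked} on receiving $\msg{pick}$, from \emph{picked} to
\emph{paying} on receiving $\msg{spend}$, and from \emph{paying} to
\emph{empty} by writing $\pay:=1$. This write is a \emph{payment}. A picked
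wallet may also become ripe again by an internal step. The follower is a
\emph{holder} if its wallet is full, ripe or picked.
\item[(F3)] It may read $\pay$ at any time, and remembers the last value read.
Whenever this value changes from $0$ to $1$, it increments its
\emph{allowance}, which is initially $0$.
\end{description}
Reports now also contain the wallet and the last value read from $\pay$. After
leaving \emph{start}, a head of type $\sigma$ runs the following program, in
which a census ends after at most $j$ reports.
\begin{enumerate}
\item[0.] Read $\msg{new}$ from $\gate$. Write $\gate:=\msg{open}$. Set $j:=1$
and $y:=e_\sigma$.
\item[1.] Take censuses until one shows $j$ holders. Set $y$ to $e_\sigma$ plus
the vector counting their types.
\item[2.] For $i=j,j-1,\dots,1$:
\begin{enumerate}
\item[(a)] Write $\pay:=0$ and take a census. Repeat this until a census shows
$j$ followers that last read $0$.
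\item[(b)] Until reading $1$ from $\pay$, do the following in any order and any
number of times: write $\gate:=\msg{closed}$; send $\msg{pick}$; take a census
and, if it shows $i-1$ holders that are not picked, send $\msg{spend}$.
\item[(c)] Take censuses until one shows $j$ followers that last read $1$.
\end{enumerate}
\item[3.] Write $\gate:=\msg{open}$, increment $j$, and go to 1.
\end{enumerate}

\begin{lemma}[Budget Lemma]
\label{lem:budget}
Every run from an input of size $n$ contains $O(n^6)$ payments. All allowances
and all variables of the heads are $O(n^6)$.
\end{lemma}
\begin{proof}
Consider a finite run with $T$ payments. There are at most $2n$ role changes,
and so at most $2n$ writes of $\msg{new}$. A head overwrites $\gate$ whenever
it completes line~0, so it does this at most $2n$ times.

Between a write of $0$ by a head in 2(a) and its read of $1$ in 2(b) lies a
payment. So a head that reaches line~3 with the value $j$ has seen
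$j(j+1)/2\leq T$ distinct payments, and $j\leq\sqrt{2T}$. The number of writes
of $\msg{new}$ or $\msg{open}$ is therefore at most
$P=2n+2n^2(\sqrt{2T}+1)$.

Before each of its payments a follower reads $\msg{new}$ or $\msg{open}$, and
then $\msg{closed}$. So it pays at most $P$ times. Thus $T\leq nP$, which gives
$T=O(n^6)$. Finally, allowances are at most $T$, and the variables of a head
are at most $j+1$.\qed
\end{proof}

\begin{lemma}[Reserve Lemma]
\label{lem:reserve}
Let $x$ have size $n\geq2$. Every configuration reachable from $x$ can reach a
settled one in which the head is at line~1 with $j=n$ and $y=x$, and every
follower has allowance at least $n-1$. The head then stays at line~1 forever.
\end{lemma}
\begin{proof}
Extend the run to a settled configuration, and consider what happens after the
last restart. The head begins at \emph{start}, and the Census Lemma applies to
all its censuses. We show that the head can always advance, unless it is at
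line~1 with $j=n$.

\emph{Line 0.} By Lemma~\ref{lem:restart}(c), some follower clears its flag
after the last restart. It has written $\msg{new}$ since then, or still can. No
other value is written to $\gate$ before the head has read $\msg{new}$.

\emph{Line 1.} The head last wrote $\msg{open}$ to $\gate$, and followers write
only $\msg{new}$. So every follower can become a holder, after paying if
necessary. Hence the head can advance if $j\leq n-1$. If $j=n$ it cannot,
because there are only $n-1$ followers.

\emph{Line 2.} We claim that iteration $i$ enters 2(b) with at least $i$
holders, and that at least $i-1$ holders remain until the next iteration enters
2(b). A follower ceases to be a holder only by receiving $\msg{spend}$ while
picked. This gives the first part of the claim for $i=j$, by the census of
line~1. Suppose that a $\msg{spend}$ of iteration $i$ is in the register. The
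preceding census found $i-1$ holders that were not picked, and no $\msg{pick}$
has been in the register since that census began. So these followers are still
holders and cannot receive $\msg{spend}$. The claim follows by induction.

In 2(a), the head writes $0$, all followers read it, and $j$ of them report. In
2(c) the register $\pay$ contains $1$, and we proceed in the same way. For 2(b)
there are two cases. If fewer than $i$ holders are left, then some follower has
become paying since the head last wrote $0$. It has paid already or can do so
now, and the head can read $1$. If at least $i$ holders are left, the head
closes the gate and all holders become ripe. We deliver $\msg{pick}$ to one of
them, take a census of $i-1$ others, and deliver $\msg{spend}$. The picked
follower pays, and the head reads $1$.

So we can reach line~1 with $j=n$. For $j=n-1$, the successful censuses of
lines 1, 2(a) and 2(c) were complete. Hence $y=x$, and each of the $n-1$
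iterations of line~2 increased every allowance.\qed
\end{proof}

\subsection{From counting to $\NSPACE(n\log n)$}

A head that knows $n$ can recognize a complete census, and so can make sure
that a command has reached every follower. The allowances permit the followers
to store numbers below $n$. The Appendix turns these observations into the
following lemma.

\begin{lemma}
\label{lem:tape}
Let $M_0,M_1$ be nondeterministic Turing machines with space bound
$O(n\log n)$. The protocol can be extended to a logspace network in which a
head may run \emph{trials} between the censuses of line~1. A trial can be
aborted at any time, and Lemmas \ref{lem:budget} and~\ref{lem:reserve} remain
true. In the final situation of Lemma~\ref{lem:reserve}, each trial faithfully
simulates a computation of $M_0$ or $M_1$ on $x$, and every finite computation
of either machine on $x$ can be simulated.
\end{lemma}

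\begin{proof}[of Theorem~\ref{th:three}]
Let $\varphi\in\NSPACE(n\log n)$. This class is closed under complement
\cite{Imm88,Sze88}, so there are machines $M_b$ accepting $\varphi^{-1}(b)$.
Only heads have opinions. The opinion is initially $\varphi(e_\sigma)$, and
becomes $b$ whenever a trial finds that $M_b$ accepts. If $n=1$, the head never
passes line~0. If $n\geq2$, we can always reach the final situation of
Lemma~\ref{lem:reserve}, and then simulate an accepting computation of
$M_{\varphi(x)}$. No later trial changes the opinion.

The upper bound is as for population protocols \cite{CMNPS11}. A configuration
takes $O(n\log n)$ bits. Failure of $1$-stability is a reachability property,
so by closure under complement $1$-stability is decidable in
$\NSPACE(n\log n)$. Finally, $\varphi(x)=1$ iff $x$ can reach a $1$-stable
configuration.\qed
\end{proof}

Logarithmic space is the least that goes beyond $\COUNT$. The corresponding gap
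for atomic interactions is due to \cite{AADES20}.

\begin{proposition}
\label{prop:gap}
If a bounded leaderless network with any number of registers computes a
predicate outside $\COUNT$, then the inputs of size $n$ together reach at least
$n-O(1)$ different states.
\end{proposition}

\newpage
\section{Appendix}

\subsection{Proofs of Section~\ref{sec:fsm}}

We use a theorem of Valk and Jantzen \cite{VJ85}. The minimal elements of an
upward-closed set $Y\subseteq\Nat^d$ are computable if one can decide, given
$v\in(\Nat\cup\{\omega\})^d$, whether some element of $Y$ is at most $v$. The
abstraction below is the symbolic graph of \cite{BMRSS16}, with a stack added.

\begin{proof}[of Lemma~\ref{lem:pre}]
Since $\pre$ commutes with unions, we may assume that $T$ prescribes the
control state, the stack and the register, and that its multisets are the $m+p$
with $\mathrm{supp}(p)\subseteq S$. Fix a control state, a stack and a register
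content for the initial frame, a multiset $m_0$ of the same size as $m$, and a
set $S_0$ of contributor states. There are finitely many such choices.

Let $Y$ be the set of multisets $p_0$ with support exactly $S_0$ for which some
run from the frame with contributors $m_0+p_0$ ends as follows. The control
state, the topmost symbol and the register are as prescribed by $T$, the
contributors of $m_0$ form the multiset $m$, and all others are in $S$. The set
$\pre(T)$ is the union, over all choices, of the frames with contributors in
$m_0+Y$. By the Copycat Lemma, $Y$ is upward closed in
$(\Nat\setminus\{0\})^{S_0}$. By Dickson's Lemma it is a counting set.

To compute $Y$, it suffices to decide whether some $p_0\in Y$ agrees with a
given $v\in(\{1,2,\dots\}\cup\{\omega\})^{S_0}$ on the finite coordinates of
$v$. We build a pushdown machine that simulates the leader. Its control stores
the register, the exact states of the contributors of $m_0$ and of those in the
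finite coordinates of $v$, and a set $Z$ of states. Initially $Z$ is the set of
$\omega$-coordinates of $v$. A contributor transition from $q\in Z$ to $q'$
acts on the register as usual, and replaces $Z$ by $Z\cup\{q'\}$ or by
$(Z\setminus\{q\})\cup\{q'\}$. The machine accepts if the leader, the register
and the stored contributors are as required, and $Z\subseteq S$.

A run of the network yields an accepting run of this machine, in which $Z$ is
the support of the contributors that are not stored. Conversely, given an
accepting run of length $\ell$, put $2^\ell$ contributors in each
$\omega$-coordinate. Simulate a transition out of $q\in Z$ by moving half
(rounded down) or all of the unstored contributors in $q$, one after another,
according to whether $q$ stays in $Z$. This affects the register like a single
step. After $i$ steps the support of the unstored contributors is $Z$, and each
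state of $Z$ holds at least $2^{\ell-i}$ of them. So the simulation succeeds.
Reachability for pushdown machines is decidable \cite{BEM97}.\qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:three}}

\begin{proof}[of Lemma~\ref{lem:tape}]
Each follower receives a \emph{trial state}. It consists of a bit $\beta$,
flags \emph{marked} and \emph{numbered}, and integers
$\mathit{pos},\mathit{val}_1,\dots,\mathit{val}_d$, where $d$ is a constant.
The follower skips any update that would make the absolute value of one of
these integers exceed its allowance. Reports include the bit, the flags, and
which integers are zero. The trial state changes only on receiving one of the
messages below, and these messages affect no other component.

During a trial the head assumes that there are $j-1$ followers, and
\emph{checks} a condition by taking a census with $j-1$ reports. In the final
situation of Lemma~\ref{lem:reserve} the assumption is right, and such a census
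is complete. No trial message is in the register during a census, so all
reported trial states are still current when it ends. The head uses three
operations.
\begin{itemize}
\item \emph{Clear.} It sends $\msg{clear}$, which resets the bit, flags and
integers of the receiver to zero. It repeats this until a check shows that all
followers are cleared.
\item \emph{Broadcast.} It sends a command with the bit $1-\beta$, where
$\beta$ is the common bit of the followers, until a check shows that all of
them have the new bit. A receiver executes the command and adopts its bit if
this bit differs from its own. So each follower executes the command exactly
once.
\item \emph{Select.} It sends $\msg{mark}$ and $\msg{unmark}$, which set and
reset the flag \emph{marked}, in any order. It stops when a check shows exactly
one marked follower, and that this follower is not numbered.
\end{itemize}
By Lemmas~\ref{lem:messages}(b) and~\ref{lem:census}, each operation can be
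scheduled to finish, provided for \emph{Select} that an unnumbered follower
exists.

A trial begins with \emph{Clear}. Then, $j-1$ times, the head selects a
follower and broadcasts the command ``if numbered, increment $\mathit{pos}$;
otherwise, if marked, become numbered''. For $j=n$, the followers now have the
positions $0,\dots,n-2$. They form a tape whose current cell is the follower
with $\mathit{pos}=0$. The head moves along the tape by broadcasting an
increment or decrement of $\mathit{pos}$. It reads and writes the numbers
$\mathit{val}_i\in\{0,\dots,n-1\}$ of the current cell by broadcasting
increments and decrements that take effect only where $\mathit{pos}=0$, and by
checking for zero. All allowances are at least $n-1$, so no update is skipped.

The tape holds $d(n-1)\lfloor\log_2 n\rfloor$ bits, which suffices for $M_0$
and $M_1$ if $d$ is large enough. The head chooses one of the two machines and
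simulates it on $y=x$, keeping the contents of the current cell and the
positions on the tapes in its own memory. For this it needs a constant number
of integers that are polynomially bounded in $j$. It aborts the trial if one of
them would leave its range.

Trials do not affect the roles, the alarm flags, the wallets, $\pay$ or
$\gate$, and can always be aborted. So the proofs of Lemmas~\ref{lem:budget}
and~\ref{lem:reserve} are unchanged. By the Budget Lemma, every variable of
every process has $O(\log n)$ bits in every run, settled or not. All
transitions are elementary operations on these variables, and are decidable in
linear space.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:gap}]
If only finitely many states occur in reachable configurations, then the proof
of Theorem~\ref{th:count} applies with these states as $F$, for any number of
registers, and the predicate is in $\COUNT$. So infinitely many states occur.

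Let $A$ be the finite set of pairs of a register and a value written to it in
some run. For each pair, choose a run that brings a contributor to a state in
which it can perform this write. A run from an input reads a register only
after writing it, so these runs can be executed one after another by disjoint
sets of contributors, say $n_0$ in total.

Every state that occurs is the end of a contributor path that begins in an
initial state and reads only pairs of $A$. Call the length of a shortest such
path the \emph{depth} of the state. A state of depth at most $\ell$ is reached
from some input of size $n_0+\ell+1$. Indeed, by the Copycat Lemma we can
prepare one writer for each read on the path, and one more contributor follows
the path. By boundedness there are finitely many states of each depth, and so
every depth occurs. Hence the inputs of size $n_0+\ell+1$ reach at least
$\ell+1$ states.\qed
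\end{proof}

\end{document}
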